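\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\bm Z}
\newcommand{\bD}{\bm D}
\newcommand{\bI}{\bm I}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\title{An Elementary Geometric Analysis of\\ Maximal Coding Rate Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal coding rate reduction (MCR$^2$) is an objective for learning features that fill orthogonal subspaces, one for each class. Wang et al.\ (2024) described the local and global maximizers of its regularized form and showed that the other critical points are strict saddles. We give a short proof of these results that uses no formula for the gradient or the Hessian. Hadamard's determinant inequality bounds the objective from both sides. The lower bound shows that, at a critical point, rotating two non-orthogonal features of different classes into each other gives positive curvature. The upper bound reduces everything else to a function of one variable. The proof covers all class sizes and all positive regularization parameters. It also shows that the original statements can fail at the top of their parameter range, and it determines exactly when they hold.
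\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A good representation of labeled data keeps each class compact and keeps different classes apart. Starting from the lossy coding rate of Ma et al.~\cite{ma2007}, Yu et al.~\cite{yu2020} expressed both aims in one objective, \emph{maximal coding rate reduction} (MCR$^2$). It serves as a training loss, and unrolling its optimization produces interpretable network architectures \cite{chan2022}. Both uses rely on local ascent, so it matters which critical points the objective has.

Wang, Liu, Pai, Yu, Zhu, Qu, and Ma \cite{wang2024} answered this question for the regularized objective. Their Theorem~1 lists the local and global maximizers, and their Theorem~2 says that every other critical point is a strict saddle. Both theorems depend on one difficult step: finding positive curvature at a critical point whose classes are not mutually orthogonal. In \cite{wang2024}, this step takes a structure theory for such points and a long Hessian computation. We show that a rotation of two columns suffices.

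\subsection{Our Contributions}

\paragraph{A short proof of the optimality and landscape theorems.}
Rotating two feature vectors into each other changes neither the total coding rate nor the regularizer. If the vectors are not orthogonal, it transfers squared length from one to the other at a nonzero rate. After a change of basis within each class, the objective has a tight lower bound that is strictly convex in the amount transferred. This gives the positive curvature (Proposition~\ref{prop:saddle}). The rest of the proof is calculus in one variable.

\paragraph{The exact range of validity.}
The same argument works for every regularization parameter $\lambda>0$. It shows that the landscape theorem of \cite{wang2024} fails at the right endpoint of the interval assumed there, and that the description of global maximizers holds precisely below a second threshold. We prove both theorems wherever they are true and describe the maximizers for all other parameters as well.

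\subsection{Related Work}

\paragraph{Optimization theory of MCR$^2$.}
Global maximizers under norm and rank constraints were studied in \cite{yu2020,chan2022}. The closest work is \cite{wang2024}, which contains the only earlier proof known to us. Its results are presented in the book \cite[Section~4.2.4]{book2026} and are quoted in \cite[Fact~1]{wang2026eb} as the starting point for a local error bound. We keep several ideas of \cite{wang2024}: the change of basis within classes, the upper bound on the objective (which goes back to \cite[Lemma~10]{chan2022}), and the scalar functions $h_k$ together with their comparison across classes. All of these are proved again below. The new part is the lower bound and its use along a rotation.

\paragraph{Plane rotations in matrix analysis and optimization.}
Rotating a pair of columns is the basic step of the one-sided Jacobi method of Hestenes \cite{hestenes}. Studying a convex sum through transfers between two of its arguments is classical in majorization theory \cite{moa}. Rotations are also familiar escape directions for problems with orthogonality constraints; see \cite{li2026,wang2026pca} for recent examples. Our problem is unconstrained, and the rotation is useful because it fixes the only term that couples the classes.

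\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The set $\cO^{d\times r}$ consists of the $d\times r$ matrices with orthonormal columns. A product $\bm U\bm V^T$ whose factors have no columns is the zero matrix.

\section{Problem Setup}

In this section, we recall the coding rates and then state the problem.

\subsection{An Overview of MCR$^2$}

There are $K\ge2$ classes, numbered so that their sizes satisfy $1\le m_1\le\dots\le m_K$, and $m=\sum_k m_k$. The features of class $k$ are the columns $\bm z_{k,1},\dots,\bm z_{k,m_k}$ of $\bZ_k\in\R^{d\times m_k}$, and $\bZ=[\bZ_1,\dots,\bZ_K]$. For a precision $\epsilon>0$, put
\[
\alpha:=\frac{d}{m\epsilon^2},\qquad
\alpha_k:=\frac{d}{m_k\epsilon^2},\qquad
\rho_k:=\frac{m}{m_k}=\frac{\alpha_k}{\alpha}>1 .
\]
The total coding rate and the weighted coding rate of class $k$ are
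\[
R(\bZ):=\frac12\log\det(\bI+\alpha\bZ\bZ^T),\qquad
R_k(\bZ_k):=\frac{m_k}{2m}\log\det(\bI+\alpha_k\bZ_k\bZ_k^T).
\]

\subsection{The Regularized MCR$^2$ Problem}

For $\lambda>0$, the problem studied in \cite{wang2024} is
\begin{equation}\label{eq:MCR}
\max_{\bZ\in\R^{d\times m}}\ F(\bZ):=R(\bZ)-\sum_{k=1}^K R_k(\bZ_k)-\frac\lambda2\|\bZ\|_F^2 .
\end{equation}
A point $\bZ$ is \emph{critical} if $\nabla F(\bZ)=\bm 0$. It is a \emph{strict saddle point} if, in addition, $\nabla^2F(\bZ)[\bD,\bD]>0$ for some $\bD$. A strict saddle point is never a local maximizer.

\section{Main Results}\label{sec:main}

We describe the maximizers in Section~\ref{subsec:opti} and the other critical points in Section~\ref{subsec:land}. Both descriptions involve the functions
\begin{equation}\label{eq:h}
c_k(x):=\frac{m_k}{m}\log(1+\alpha_kx),\qquad
h_k(x):=\log(1+\alpha x)-c_k(x)-\lambda x\qquad(x\ge0)
\end{equation}
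and the thresholds
\[
\lambda_k:=\alpha\,\frac{\sqrt{\rho_k}-1}{\sqrt{\rho_k}+1},\qquad \lambda_1\ge\dots\ge\lambda_K>0 .
\]
In this notation, the assumption made in \cite{wang2024} is $0<\lambda\le\lambda_K$.

\subsection{Characterization of Local and Global Optimality}\label{subsec:opti}

Let $\cA:=\{k\in[K]:\lambda<\lambda_k\}$. For $\lambda\le\lambda_k$, define
\begin{equation}\label{eq:sigma}
\overline\sigma_k:=\Biggl(\frac{\eta_k+\sqrt{\eta_k^2-4\lambda^2\rho_k}}{2\lambda\alpha_k}\Biggr)^{1/2},
\qquad \eta_k:=\alpha_k-\alpha-\lambda(\rho_k+1).
\end{equation}
Finally, let $p$ be the least index with $m_1+\dots+m_p\ge\min\{m,d\}$, and set
\begin{equation}\label{eq:star}
\lambda^\star:=\sup_{x>0}\frac{\log(1+\alpha x)-c_p(x)}{x}.
\end{equation}
Thus $\lambda<\lambda^\star$ means that $h_p$ takes a positive value.

\begin{theorem}[\bf Local and global optimality]\label{thm:1}
Let $\lambda>0$.

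\noindent
(i) {\bf (Local maximizers)} A point $\bZ$ is a local maximizer of $F$ if and only if $\bZ_k=\bm0$ for $k\notin\cA$ and
\begin{equation}\label{eq:form}
\bZ_k=\overline\sigma_k\bm U_k\bm V_k^T\qquad\text{for }k\in\cA,
\end{equation}
where (a) the ranks $r_k$ of the blocks satisfy $0\le r_k\le\min\{m_k,d\}$ and $\sum_kr_k\le\min\{m,d\}$, and (b) $\bm U_k\in\cO^{d\times r_k}$, $\bm V_k\in\cO^{m_k\times r_k}$, and $\bm U_k^T\bm U_l=\bm0$ for $k\ne l$.

\noindent
(ii) {\bf (Global maximizers)} The global maximizers are the local maximizers for which $\sum_{k\in\cA}r_kh_k(\overline\sigma_k^2)$ is largest. If $\lambda<\lambda^\star$, these are exactly the local maximizers with
\begin{equation}\label{eq:rule}
\sum_{k=1}^Kr_k=\min\{m,d\},\qquad
r_k=\min\{m_k,d\}\ \text{ whenever } m_k<m_l \text{ and } r_l>0 .
\end{equation}
If $\lambda\ge\lambda^\star$, some global maximizer violates \eqref{eq:rule}.
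\end{theorem}

The proof is outlined in Section~\ref{sec:pf} and completed in Appendix~\ref{app:thm1}. At a local maximizer, the classes span orthogonal subspaces and each class is isotropic in its own subspace. Rule \eqref{eq:rule} says that all available dimensions are used and that smaller classes receive them first.

\paragraph{Relation to the original statement.}
For $\lambda<\lambda_K$ we have $\cA=[K]$, and part (i) is \cite[Theorem~1(i)]{wang2024}. The rank bound is printed there as $r_k<\min\{m_k,d\}$. We read this as a misprint, since part (ii) of the same theorem calls for equality. Rule \eqref{eq:rule} is \cite[Theorem~1(ii)]{wang2024}, where it is asserted for all $\lambda\le\lambda_K$. The last sentence of Theorem~\ref{thm:1} shows that the condition $\lambda<\lambda^\star$ cannot be weakened. Section~\ref{sec:ex} shows that it does not follow from $\lambda<\lambda_K$.

\subsection{Analysis of Global Optimization Landscape}\label{subsec:land}

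Under standard conditions, randomly initialized first-order methods avoid strict saddle points \cite{lee2019}. The next theorem determines when these are the only critical points besides the local maximizers.

\begin{theorem}[\bf Benign optimization landscape]\label{thm:2}
Let $\lambda>0$. If $\lambda\notin\{\lambda_1,\dots,\lambda_K\}$, and in particular if $\lambda<\lambda_K$, then the critical points of $F$ consist of local maximizers and strict saddle points. If $\lambda=\lambda_k$ for some $k$, then $F$ has a critical point of neither kind.
\end{theorem}

The proof is completed in Appendix~\ref{app:thm2}. This gives \cite[Theorem~2]{wang2024} on its whole range except the endpoint $\lambda=\lambda_K$, where that statement is false.

\paragraph{Differences from the existing proof.}
To treat a critical point with non-orthogonal classes, \cite[Appendix~C.2]{wang2024} splits every class along the eigenspaces of $\bZ\bZ^T$ and solves the first-order equations for the singular values of each piece. It then finds a linear dependence among the columns, builds a rank-one direction from it, and expands the Hessian with the matrix inversion lemma. The final summation is written for equal class sizes. Our argument (Appendix~\ref{app:saddle}) needs none of these steps, and it is the same for all class sizes and all $\lambda$. For orthogonal classes, rescaling one column replaces the matrix first-order equations.

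\section{Proofs of Main Results}\label{sec:pf}

This section states the two lemmas and two propositions behind the theorems. Their full proofs are in Appendices~\ref{app:opti} and~\ref{app:land}. Call $\bZ$ \emph{reduced} if the columns within each block $\bZ_k$ are pairwise orthogonal, zero columns being allowed. A symmetry of $F$ brings any point to reduced form (Appendix~\ref{app:pre}). The set of points with mutually orthogonal classes is
\[
\cS:=\{\bZ:\ \bZ_k^T\bZ_l=\bm0\ \text{ for all }k\ne l\}.
\]

\subsection{Analysis of Optimality Conditions}\label{subsec:pfopti}

We first place $F$ between two simpler functions. Let $x_{k,1}(\bZ)\ge\dots\ge x_{k,m_k}(\bZ)\ge0$ be the eigenvalues of $\bZ_k^T\bZ_k$, and define
\[
L(\bZ):=R(\bZ)-\frac\lambda2\|\bZ\|_F^2-\frac12\sum_{k,i}c_k\bigl(\|\bm z_{k,i}\|^2\bigr),\qquad
H(\bZ):=\frac12\sum_{k,i}h_k\bigl(x_{k,i}(\bZ)\bigr).
\]

\begin{lemma}\label{lem:bounds}
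We have $L\le F\le H$ everywhere. Moreover, $F=L$ at reduced points and $F=H$ on $\cS$.
\end{lemma}

The shape of each summand of $H$ is decided by a quadratic polynomial.

\begin{lemma}\label{lem:h}
The point $0$ is a local maximizer of $h_k$ on $[0,\infty)$, $h_k(0)=0$, and $h_k(x)\to-\infty$ as $x\to\infty$. Furthermore:

\noindent
(i) If $\lambda<\lambda_k$, then $h_k'$ has exactly two positive zeros. At the smaller one, $h_k''>0$. The larger one is $\overline\sigma_k^2$ and is a local maximizer.

\noindent
(ii) If $\lambda\ge\lambda_k$, then $h_k'<0$ on $[0,\infty)$, except for a double zero at $\hat x_k:=(\alpha\alpha_k)^{-1/2}$ when $\lambda=\lambda_k$.

\noindent
(iii) If $m_k<m_l$, then $h_k>h_l$ on $(0,\infty)$.
\end{lemma}

\subsection{Analysis of Optimization Landscape}\label{subsec:pfland}

We treat points inside and outside $\cS$ separately. Inside $\cS$, the upper bound is attained and the eigenvalues can be varied one at a time.

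\begin{prop}\label{prop:orth}
Let $\bZ\in\cS$.

\noindent
(i) $\bZ$ is a local maximizer of $F$ if and only if every $x_{k,i}(\bZ)$ is a local maximizer of $h_k$ on $[0,\infty)$.

\noindent
(ii) If $\bZ$ is critical and $x=x_{k,i}(\bZ)>0$, then $h_k'(x)=0$. If also $h_k''(x)>0$, then $\bZ$ is a strict saddle point.
\end{prop}

Outside $\cS$, we use the lower bound. A rotation of two columns changes only two terms of $L$, and both are strictly convex in the squared length that passes between the columns.

\begin{prop}\label{prop:saddle}
Every critical point $\bZ\notin\cS$ is a strict saddle point.
\end{prop}

Appendix~\ref{app:main} deduces Theorems~\ref{thm:1} and~\ref{thm:2} from these statements.

\section{Illustrative Examples}\label{sec:ex}

Both corrections to \cite{wang2024} can be checked by hand. Take $K=d=m_1=m_2=2$ and $\epsilon^2=1/2$. Then $\alpha=1$, $\alpha_1=\alpha_2=2$, and $\lambda_K=3-2\sqrt2>1/6$. Let $\bm e_1,\bm e_2$ be the standard basis of $\R^2$.

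\paragraph{The threshold in Theorem~\ref{thm:1}.}
For $\lambda=1/6$, formula \eqref{eq:sigma} gives $\overline\sigma_1=\overline\sigma_2=1$. The point with $\bZ_1=[\bm e_1,\bm0]$ and $\bZ_2=[\bm e_2,\bm0]$ meets every condition of \cite[Theorem~1(ii)]{wang2024}. It is not a global maximizer, because
\[
F(\bZ)=\log2-\frac12\log3-\frac16=\frac12\Bigl(\log\frac43-\frac13\Bigr)<0=F(\bm0).
\]
In general, $0<\lambda^\star<\lambda_p$. Indeed, the quotient in \eqref{eq:star} is positive and tends to $0$ at both ends of $(0,\infty)$, so it attains its supremum. It stays below $\lambda_p$ by Lemma~\ref{lem:h}(ii). Hence rule \eqref{eq:rule} fails on the nontrivial interval $[\lambda^\star,\lambda_K]$ whenever $m_p=m_K$, for instance for balanced classes.

\paragraph{The endpoint in Theorem~\ref{thm:2}.}
For $\lambda=3-2\sqrt2$, take $\bZ_1=[t\bm e_1,\bm0]$ and $\bZ_2=\bm0$. Then
\[
F(\bZ)=\frac12h_1(t^2),\qquad h_1'(x)=-\frac{\lambda(\sqrt2\,x-1)^2}{(1+x)(1+2x)} .
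\]
So $F$ is strictly decreasing in $t>0$. The point $t=\overline\sigma_1=2^{-1/4}$ is therefore not a local maximizer, although \cite[Theorem~1(i)]{wang2024} lists it as one. Appendix~\ref{app:thm2} shows that it is critical with a negative semidefinite Hessian.

\section{Conclusion}

We derived the maximizers and the landscape of the regularized MCR$^2$ problem from Hadamard's inequality, a rotation of two columns, and a rescaling of one column. The rotation argument uses nothing about the total coding rate and the regularizer except that they are smooth functions of $\bZ\bZ^T$, so it applies unchanged to other choices of these two terms. It does not directly cover the formulation with a norm constraint on each class, because the rotation moves squared length between classes. Adapting it to that setting is a natural next step.

\newpage
\appendix
\begin{center}
{\LARGE\bf Supplementary Material}
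\end{center}

Appendix~\ref{app:pre} collects the standard facts that we use. Appendices~\ref{app:opti} and~\ref{app:land} prove the statements of Section~\ref{sec:pf}, and Appendix~\ref{app:main} proves the theorems.

\section{Preliminaries}\label{app:pre}

\paragraph{Matrix facts.}
We use three textbook facts \cite{hj}. First, $\det(\bI+\bm X\bm X^T)=\det(\bI+\bm X^T\bm X)$. Second, \emph{Hadamard's inequality} says that the determinant of a positive definite matrix is at most the product of its diagonal entries. Third, \emph{Weyl's inequality} says that the $i$-th largest eigenvalues of symmetric matrices $\bm A$ and $\bm B$ differ by at most $\|\bm A-\bm B\|$.

\paragraph{Reduced form.}
For orthogonal matrices $\bm O_k\in\cO^{m_k\times m_k}$, the linear isometry $\bZ\mapsto[\bZ_1\bm O_1,\dots,\bZ_K\bm O_K]$ preserves $F$. It therefore preserves critical points, local maximizers, and strict saddle points. It also preserves $\cS$ and every $x_{k,i}$. Choosing $\bm O_k$ to diagonalize $\bZ_k^T\bZ_k$, we may assume that a given point is reduced. The numbers $x_{k,i}(\bZ)$ are then the squared lengths of the columns of $\bZ_k$, in some order.

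\paragraph{Curves through a critical point.}
Let $\bZ(t)$ be a smooth curve through a critical point $\bZ=\bZ(0)$, and let $\bD=\bZ'(0)$. By the chain rule, $f(t):=F(\bZ(t))$ satisfies
\begin{equation}\label{eq:curve}
f'(0)=0,\qquad f''(0)=\nabla^2F(\bZ)[\bD,\bD].
\end{equation}

\section{Proofs in Section~\ref{subsec:pfopti}}\label{app:opti}

\subsection{Proof of Lemma~\ref{lem:bounds}}

\begin{proof}
Hadamard's inequality for $\bI+\alpha_k\bZ_k^T\bZ_k$ gives $R_k(\bZ_k)\le\frac12\sum_ic_k(\|\bm z_{k,i}\|^2)$, with equality when $\bZ_k^T\bZ_k$ is diagonal. This proves both claims about $L$.

For the claims about $H$, we may assume that $\bZ$ is reduced. Hadamard's inequality for $\bI+\alpha\bZ^T\bZ$ gives $R(\bZ)\le\frac12\sum_{k,i}\log(1+\alpha\|\bm z_{k,i}\|^2)$. Hence
\[
F(\bZ)=L(\bZ)\le\frac12\sum_{k,i}h_k\bigl(\|\bm z_{k,i}\|^2\bigr)=H(\bZ).
\]
If also $\bZ\in\cS$, then $\bZ^T\bZ$ is diagonal and equality holds.
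\end{proof}

\subsection{Proof of Lemma~\ref{lem:h}}

\begin{proof}
Differentiating \eqref{eq:h} gives
\begin{equation}\label{eq:hprime}
h_k'(x)=\frac{\alpha}{1+\alpha x}-\frac{\alpha}{1+\alpha_kx}-\lambda
=-\frac{\alpha\,q_k(x)}{(1+\alpha x)(1+\alpha_kx)},
\end{equation}
where
\[
q_k(x):=\lambda\alpha_kx^2-\eta_kx+\frac\lambda\alpha
=\frac\lambda\alpha\Bigl(\frac{x}{\hat x_k}-1\Bigr)^2+(\sqrt{\rho_k}+1)^2(\lambda-\lambda_k)\,x .
\]
The opening claims hold because $h_k'(0)=-\lambda$ and $h_k'(x)\to-\lambda$ as $x\to\infty$. The second expression for $q_k$ gives (ii). If $\lambda<\lambda_k$, it gives $q_k(\hat x_k)<0<q_k(0)$. So $q_k$ has two simple positive roots, and the larger is $\overline\sigma_k^2$ by the quadratic formula. The signs of $h_k'$ are then $-,+,-$, which proves (i). Finally, $m_k<m_l$ means $\alpha_k>\alpha_l$, so $h_k'>h_l'$ on $(0,\infty)$ by \eqref{eq:hprime}. Integrating from $0$ gives (iii).
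\end{proof}

\section{Proofs in Section~\ref{subsec:pfland}}\label{app:land}

\subsection{Proof of Proposition~\ref{prop:orth}}

\begin{proof}
We may assume that $\bZ$ is reduced. An eigenvalue $x=x_{k,i}(\bZ)>0$ is then the squared length of a column of $\bZ_k$. Multiplying this column by $\sqrt{1+t/x}$, for $|t|<x$, defines a smooth curve $\bZ(t)$ of reduced points in $\cS$. By Lemma~\ref{lem:bounds},
\[
F(\bZ(t))-F(\bZ)=\tfrac12\bigl(h_k(x+t)-h_k(x)\bigr).
\]
With \eqref{eq:curve}, this proves (ii). It also proves the ``only if'' part of (i), since $0$ is always a local maximizer of $h_k$.

Conversely, let every $x_{k,i}(\bZ)$ be a local maximizer of $h_k$. Each $x_{k,i}$ is continuous, so all $\bm W$ near $\bZ$ satisfy $F(\bm W)\le H(\bm W)\le H(\bZ)=F(\bZ)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

\begin{proof}
We may assume that $\bZ$ is reduced. Since $\bZ\notin\cS$, there are columns $\bm a$ of $\bZ_k$ and $\bm b$ of $\bZ_l$ with $k\ne l$ and $\bm a^T\bm b\ne0$. Define $\bZ(t)$ by replacing them with
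\[
\bm a(t)=\bm a\cos t+\bm b\sin t,\qquad \bm b(t)=\bm b\cos t-\bm a\sin t .
\]
Then $\bZ(t)\bZ(t)^T=\bZ\bZ^T$, so $R(\bZ(t))$ and $\|\bZ(t)\|_F$ are constant. The squared length transferred,
\[
s(t):=\|\bm a(t)\|^2-\|\bm a\|^2=\|\bm b\|^2-\|\bm b(t)\|^2,
\]
satisfies $s(0)=0$ and $s'(0)=2\bm a^T\bm b\ne0$. By the definition of $L$, we have $L(\bZ(t))=\phi(s(t))$, where
\[
\phi(s):=\text{const}-\tfrac12c_k\bigl(\|\bm a\|^2+s\bigr)-\tfrac12c_l\bigl(\|\bm b\|^2-s\bigr).
\]
Since $c_k''$ and $c_l''$ are negative, $\phi''(0)>0$.

By Lemma~\ref{lem:bounds}, the function $F(\bZ(t))-\phi(s(t))$ is nonnegative and vanishes at $t=0$. Its first derivative at $0$ is therefore zero. By \eqref{eq:curve}, this says $\phi'(0)s'(0)=0$, so $\phi'(0)=0$. Its second derivative at $0$ is nonnegative. With $\bD=\bZ'(0)$, this says
\[
\nabla^2F(\bZ)[\bD,\bD]\ \ge\ \phi''(0)s'(0)^2+\phi'(0)s''(0)\ =\ 4\phi''(0)(\bm a^T\bm b)^2\ >\ 0 .\qedhere
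\]
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

\begin{proof}
(i) By Proposition~\ref{prop:saddle}, all local maximizers lie in $\cS$. By Proposition~\ref{prop:orth}(i) and Lemma~\ref{lem:h}, a point of $\cS$ is a local maximizer exactly when $\bZ_k=\bm0$ for $k\notin\cA$ and every nonzero singular value of $\bZ_k$ equals $\overline\sigma_k$ for $k\in\cA$. In terms of compact singular value decompositions, the latter condition is \eqref{eq:form}, and membership in $\cS$ is $\bm U_k^T\bm U_l=\bm0$. The bounds (a) follow from (b) by counting dimensions.

(ii) Each $h_k$ is bounded above and tends to $-\infty$. Hence $F(\bZ)\le H(\bZ)\to-\infty$ as $\|\bZ\|_F\to\infty$, and a global maximizer exists. At a local maximizer,
\[
F(\bZ)=H(\bZ)=\frac12\sum_{k\in\cA}r_kv_k,\qquad v_k:=h_k(\overline\sigma_k^2).
\]
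This proves the first claim. Every choice of ranks on $\cA$ allowed by (a) occurs, as one sees by building the $\bm U_k$ from disjoint sets of coordinate vectors. So we are choosing at most $n:=\min\{m,d\}$ items of largest total value, where class $k\in\cA$ offers $m_k$ items of value $v_k$.

Let $\lambda<\lambda^\star$. If $m_k\le m_p$, then $h_k\ge h_p$ has a positive maximum, so Lemma~\ref{lem:h} gives $k\in\cA$ and $v_k=\max h_k>0$. By Lemma~\ref{lem:h}(iii), for $k\in\cA$ the value $v_k$ is greater than, equal to, or less than $v_p$ according as $m_k$ is less than, equal to, or greater than $m_p$. By the choice of $p$, fewer than $n$ items have value above $v_p$, and at least $n$ have value at least $v_p>0$. The optimal choices thus take all items of the classes smaller than $m_p$ and fill up to $n$ from the classes of size $m_p$. Equivalently, $\sum_kr_k=n$, and $r_k=m_k$ whenever $m_k<m_l$ and $r_l>0$. This is \eqref{eq:rule}, because $r_l>0$ forces $r_k<d$.

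Let $\lambda\ge\lambda^\star$, so that $h_p\le0$. In a global maximizer, replace the blocks of all classes of size $m_p$ by zero. The point stays in $\cS$ and $H$ does not decrease, so it is still a global maximizer. It violates \eqref{eq:rule}, which gives positive rank to some class of size $m_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:thm2}

\begin{proof}
Let $\lambda\notin\{\lambda_1,\dots,\lambda_K\}$, and let $\bZ$ be critical but not a strict saddle point. Proposition~\ref{prop:saddle} gives $\bZ\in\cS$. By Proposition~\ref{prop:orth}(ii), every positive $x=x_{k,i}(\bZ)$ has $h_k'(x)=0$ and $h_k''(x)\le0$. Lemma~\ref{lem:h} then gives $k\in\cA$ and $x=\overline\sigma_k^2$. So $\bZ$ is a local maximizer by Proposition~\ref{prop:orth}(i).

Now let $\lambda=\lambda_k$, and let $\bZ$ have a single nonzero column, in class $k$ and of squared length $\hat x_k$. By Theorem~\ref{thm:1}(i), $\bZ$ is not a local maximizer. By Weyl's inequality, a small perturbation $\bD$ moves every $x_{l,i}$ by $O(\|\bD\|_F)$. Since $h_k'(\hat x_k)=h_k''(\hat x_k)=0$ and $0$ is a local maximizer of every $h_l$,
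\[
F(\bZ+\bD)\le H(\bZ+\bD)\le H(\bZ)+O(\|\bD\|_F^3)=F(\bZ)+O(\|\bD\|_F^3).
\]
Taylor's theorem now forces $\nabla F(\bZ)=\bm0$ and $\nabla^2F(\bZ)[\bD,\bD]\le0$ for all $\bD$. Thus $\bZ$ is critical and is not a strict saddle point.
\end{proof}

\end{document}
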